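\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lf}{\mathcal{L}_{\tilde f}}
\DeclareMathOperator{\Lie}{Lie}
\begin{document}

\title{A Converse Contraction Theorem for Incrementally Asymptotically Stable Lipschitz Systems on Manifolds of Coarsely Bounded Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a converse contraction theorem that does not presuppose exponential
convergence. Consider a globally Lipschitz time-varying system on a complete
Riemannian manifold of coarsely bounded geometry, such as Euclidean space. The
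system is uniformly globally incrementally asymptotically stable if and only if it
contracts exponentially in a time-varying Riemannian metric whose distance is
uniformly equivalent to the given one. We also determine the supremum of the
attainable rates. This removes the hypothesis on the $\mathcal{KL}$ bound in the
converse theorem of Wu and Duan, a hypothesis which only exponentially stable
systems satisfy. Their pointwise bounds on the Finsler-Lyapunov function are
replaced by bounds on its distance, and an example shows that neither pointwise
bound can be kept. The lower half of the Lipschitz condition suffices for the
theorem, while the upper half does not.
\end{abstract}

\section{Introduction and Motivation}

A system is incrementally stable when its solutions stay close to, or approach,
one another. Two kinds of certificates are in use. The first is a Lyapunov function
of two copies of the state, for which converse theorems are known in the asymptotic
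case \cite{Angeli,Ruffer}. The second is a function of one tangent vector that
decreases along the linearized dynamics. Examples are the contraction metrics of
Lohmiller and Slotine \cite{LS} and, more generally, the Finsler-Lyapunov functions
(FLFs) of Forni and Sepulchre \cite{FS}.

For the second kind, the converse theory has concentrated on exponential
convergence. Giesl \cite{Giesl} constructs contraction metrics on the basin of an
exponentially stable equilibrium. Andrieu, Jayawardhana and Praly
\cite[Proposition~4]{AJP} construct them for autonomous incrementally exponentially
stable systems on Euclidean space with bounded derivatives. Koo, Lee and Shim
\cite{KLS} show, in a stochastic setting, that a differential inequality is
necessary for exponential contraction in a given convex Finsler structure. The
closest work is that of Wu and Duan \cite{WD}. For globally Lipschitz systems on
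Riemannian manifolds, they characterize incremental exponential stability by FLFs.
They also give a converse theorem for incremental asymptotic stability, provided
that the $\mathcal{KL}$ bound is differentiable at zero, uniformly in time. As we
shall see, this hypothesis already implies exponential stability. It excludes, for
instance, $\dot x=-x^3/(1+x^2)$. We are thus led to three questions.

\begin{itemize}
\item[\textbf{Q1}] Can incremental asymptotic stability, with an arbitrary
$\mathcal{KL}$ bound, be characterized by a function on the tangent bundle? If so,
how fast can this function decay?
\item[\textbf{Q2}] Can the $\mathcal{KL}$ bound of a smooth system always be chosen
smooth? This is left open in \cite[Remark~6]{WD}.
\item[\textbf{Q3}] Is the Lipschitz condition needed, and is there a similar
converse for incremental stability without convergence?
\end{itemize}

Our contributions are the following.

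\begin{itemize}
\item We answer Q1 for globally Lipschitz systems, and more generally for systems
whose backward flow is equicontinuous over unit time intervals. The manifold must
satisfy a covering condition, which holds in Euclidean space and whenever the Ricci
curvature is bounded below. Under these assumptions, uniform global incremental
asymptotic stability is equivalent to the existence of a quadratic, exponentially
decaying FLF whose \emph{distance} lies between two $\mathcal K_\infty$ functions of
the given distance. The supremum of the decay rates is the rate at which the system
shrinks large distances (Theorem~\ref{thm:main}).
\item We answer Q2 in the negative with an analytic, globally Lipschitz scalar
system. For the same system, an FLF of the above kind can satisfy neither of the
usual pointwise bounds (Example~\ref{ex:sine}).
\item Concerning Q3, we show that the converse fails in the plane if only the upper
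one-sided Lipschitz condition is assumed. It also fails for globally Lipschitz
systems that are merely incrementally stable (Theorem~\ref{thm:counter}).
\end{itemize}

\begin{notation}
$(\X,g)$: a connected, complete, smooth Riemannian manifold without boundary;
$|\cdot|$, $d$, $\nabla$: its norm, distance and Levi-Civita connection;
$\phi_{t,s}$: the flow from time $s$ to time $t$;
$\Lie(v)(t,s)=D\phi_{t,s}\,v$: the Lie transport of $v\in T\X$;
$\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$: the usual classes of comparison
functions. Balls are closed, and curves whose length is measured are piecewise
$\mathcal C^1$. A relation between distances written without arguments holds for
every pair of points.
\end{notation}

\section{Preliminaries}

We study the system
\begin{equation}\label{sys}
\dot x=f(x,t),\qquad x\in\X,\quad t\ge0 .
\end{equation}
Throughout, $f$ is of class $\mathcal C^k$ with $2\le k\le\infty$, and solutions
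exist for all forward times. The curves $t\mapsto\Lie(v)(t,s)$ are the trajectories
of the complete lift $\tilde f$ of $f$, which in coordinates is the system
$\dot x=f$, $\dot v=(\partial f/\partial x)v$. For a function $V$ on
$\R_+\times T\X$ we write
\[
\Lf V(s,v)=\frac{d}{dt}\Big|_{t=s}V\big(t,\Lie(v)(t,s)\big).
\]
We call $f$ globally Lipschitz if $|\nabla_vf|\le L|v|$ for some constant $L$ and
all $t,v$. This is the infinitesimal form of \cite[Definition~4]{WD}.

\begin{definition}
Suppose that
\begin{equation}\label{eq:beta}
d(\phi_{t,s}x,\phi_{t,s}y)\le\beta\big(d(x,y),t-s\big)
\qquad\text{for all }x,y\in\X,\ t\ge s\ge0 .
\end{equation}
The system is \emph{uniformly globally incrementally stable} (UGIS) if one can take
$\beta(a,\tau)=\alpha(a)$ with $\alpha\in\mathcal K$. It is \emph{asymptotically} so
(UGIAS) if one can take $\beta\in\mathcal{KL}$, and \emph{exponentially} so (UGIES)
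if one can take $\beta(a,\tau)=Ke^{-\lambda\tau}a$ with $K,\lambda>0$.
\end{definition}

We recall the converse theorems of Wu and Duan for comparison. Our proofs do not
use them.

\begin{theorem}[Wu and Duan {\cite[Theorems 3 and 4]{WD}}]\label{thm:WD}
Let $f$ be globally Lipschitz.
\begin{enumerate}
\item Let $p\ge1$. The system is UGIES if and only if there are a continuous $V$ and
constants $c_1,c_2,c_3>0$ with $c_1|v|^p\le V(t,v)\le c_2|v|^p$ and $\Lf V\le-c_3V$.
\item Suppose that the system is UGIAS and that
\begin{equation}\label{eq:WDhyp}
\beta(a,\tau)/a\ \text{ has a finite limit as }a\to0^+,\text{ uniformly in }\tau\ge0 .
\end{equation}
Then there are a continuous $V$ and $\gamma_1,\gamma_2,\gamma_3\in\mathcal K_\infty$ with
\begin{equation}\label{eq:pointwise}
\gamma_1(|v|)\le V(t,v)\le\gamma_2(|v|),\qquad \Lf V\le-\gamma_3(V).
\end{equation}
\end{enumerate}
\end{theorem}

The decay rate of our FLFs will be governed by the following number.

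\begin{definition}
The \emph{large-scale rate} $\lambda_*\in[0,\infty]$ of \eqref{sys} is the supremum
of those $\mu>0$ for which there is $K\ge1$ with
\begin{equation}\label{eq:coarse}
d(\phi_{t,s}x,\phi_{t,s}y)\le Ke^{-\mu(t-s)}d(x,y)+K
\qquad\text{for all }x,y\in\X,\ t\ge s\ge0 .
\end{equation}
If there is no such $\mu$, we set $\lambda_*=0$.
\end{definition}

\section{Pointwise Bounds and Distance Bounds}

Lie transport is linear on each tangent space, and uniform asymptotic stability of
a linear system is exponential. This classical observation confines
Theorem~\ref{thm:WD} to the exponential case.

\begin{proposition}\label{prop:exp}
If \eqref{eq:pointwise} holds for some continuous $V$, or if the system is UGIAS
with a bound satisfying \eqref{eq:WDhyp}, then the system is UGIES.
\end{proposition}

\begin{proof}
In both cases there are $M,T>0$ such that every unit vector $v$ satisfies
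$|\Lie(v)(t,s)|\le M$ for $t\ge s$, and $|\Lie(v)(s+T,s)|\le\frac12$. Under
\eqref{eq:pointwise}, take $M=\gamma_1^{-1}(\gamma_2(1))$ and
$T=\gamma_2(1)/\gamma_3(\gamma_1(\frac12))$. Under \eqref{eq:WDhyp}, there is $a_0>0$
with $\beta(a,\tau)/a\le\beta(a_0,\tau)/a_0+\frac14$ for all $a\le a_0$ and all
$\tau$. Hence $|\Lie(v)(t,s)|\le\beta(a_0,t-s)/a_0+\frac14$, which gives $M$ and $T$.

By linearity, $|\Lie(v)(t,s)|\le2M\,2^{-(t-s)/T}|v|$ for all $v$. Integrating along
a minimizing geodesic gives UGIES.
\end{proof}

To reach other UGIAS systems, we place the bounds on the distance generated by $V$
rather than on $V$ itself.

\begin{definition}\label{def:adm}
Let $V:\R_+\times T\X\to\R_+$ be continuous, with $V(t,av)=a^2V(t,v)$ for all
$a\in\R$. The $V(t)$-length of a curve $c$ is $\int V(t,c'(u))^{1/2}\,du$. Let
$D_t(x,y)$ be the infimum of the $V(t)$-lengths of curves from $x$ to $y$. We call
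$V$ \emph{admissible} if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with
\begin{equation}\label{eq:adm}
\alpha_1\big(d(x,y)\big)\le D_t(x,y)\le\alpha_2\big(d(x,y)\big)
\qquad\text{for all }x,y\in\X,\ t\ge0 .
\end{equation}
It is an \emph{admissible FLF of rate $\lambda\ge0$} if, in addition,
\begin{equation}\label{eq:rate}
V\big(t,\Lie(v)(t,s)\big)\le e^{-2\lambda(t-s)}V(s,v)
\qquad\text{for all }v\in T\X,\ t\ge s\ge0 .
\end{equation}
We call $V$ \emph{quadratic} if each $V(t,\cdot)$ is the squared norm of a
Riemannian metric.
\end{definition}

For $V$ of class $\mathcal C^1$, \eqref{eq:rate} is equivalent to
$\Lf V\le-2\lambda V$. The degree two is only a normalization. Condition
\eqref{eq:adm} does not involve the dynamics, and it follows from the usual bounds
$c_1|v|^2\le V\le c_2|v|^2$. The length argument of \cite{FS,WD} needs nothing more.

\begin{theorem}\label{thm:suff}
If \eqref{sys} has an admissible FLF of rate $\lambda\ge0$, then it is UGIS. If
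$\lambda>0$, then it is UGIAS and $\lambda\le\lambda_*$.
\end{theorem}

\begin{proof}
The velocity of $\phi_{t,s}\circ c$ is the Lie transport of $c'$. So
\eqref{eq:rate} gives
\begin{equation}\label{eq:Dcontr}
D_t(\phi_{t,s}x,\phi_{t,s}y)\le e^{-\lambda(t-s)}D_s(x,y),
\end{equation}
and \eqref{eq:beta} holds with
$\beta(a,\tau)=\alpha_1^{-1}(e^{-\lambda\tau}\alpha_2(a))$. Cutting curves into
pieces of length at most one, we obtain from \eqref{eq:adm} that
$D_s\le\alpha_2(1)(d+1)$ and $d\le\alpha_1^{-1}(1)(D_t+1)$. Together with
\eqref{eq:Dcontr}, these give \eqref{eq:coarse} with $\mu=\lambda$.
\end{proof}

\section{Converse Contraction Theorem}

We use one assumption on the manifold and one on the system.

\begin{itemize}
\item[\textbf{(A1)}] (\emph{Coarsely bounded geometry.}) There is $r_0>0$ such that,
for each $R>0$, every ball of radius $R$ can be covered by $N(R)<\infty$ balls of
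radius $r_0$, with $N(R)$ independent of the centre.
\item[\textbf{(A2)}] (\emph{Backward equicontinuity.}) There is
$\kappa\in\mathcal K_\infty$ such that
$d(x,y)\le\kappa\big(d(\phi_{t,s}x,\phi_{t,s}y)\big)$ for all $x,y\in\X$ and
$0\le s\le t\le s+1$.
\end{itemize}

Assumption (A1) holds on every homogeneous Riemannian manifold, in particular on
Euclidean space. By the Bishop--Gromov inequality, it also holds when the Ricci
curvature is bounded below. Assumption (A2) holds for every globally Lipschitz $f$.
In fact, by Lemma~\ref{lem:lift} below, it is enough that for some $L\ge0$
\begin{equation}\label{eq:lower}
\langle\nabla_vf,v\rangle\ge-L|v|^2\qquad\text{for all }v\in T\X,\ t\ge0 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Then the system \eqref{sys} is UGIAS if and only if it has an
admissible FLF of positive rate.

More precisely, if the system is UGIAS, then $\lambda_*>0$, and for every
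$\lambda\in(0,\lambda_*)$ there are a quadratic admissible $V$ of class
$\mathcal C^{k-1}$ and a constant $\Lambda$ such that
\begin{equation}\label{eq:pinch}
-2\Lambda V\le\Lf V\le-2\lambda V .
\end{equation}
No admissible FLF, quadratic or not, has a rate larger than $\lambda_*$.
\end{theorem}

The inequality \eqref{eq:pinch} alone is easy to satisfy: one transports $g$ by the
flow and multiplies it by $e^{-2\lambda t}$. The difficulty is \eqref{eq:adm},
because the transported metric can become more and more distorted. We shall correct
it at regular time intervals by a conformal factor which is at most one, so that
the decay is preserved. The factor comes from Lemma~\ref{lem:key}. We begin with
three elementary lemmas on the flow.

\begin{lemma}\label{lem:lift}
If there is a quadratic admissible $V$ of class $\mathcal C^1$ with
$\Lf V\ge-2\Lambda V$ for some $\Lambda\ge0$, then (A2) holds. In particular,
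\eqref{eq:lower} implies (A2).
\end{lemma}

\begin{proof}
The map $\phi=\phi_{t,s}$ is a diffeomorphism onto an open subset of $\X$. Let
$c:[0,1]\to\X$ join $\phi x$ to $\phi y$, and let $b$ be the supremum of those $b'$
with $c([0,b'])\subset\phi(\X)$. On $[0,b)$, the $V(s)$-length of $\phi^{-1}\circ c$
is at most $e^{\Lambda(t-s)}$ times the $V(t)$-length of $c$. Since $D_s$ is
complete by \eqref{eq:adm}, this curve has a limit at $b$. Thus $c(b)\in\phi(\X)$,
and $b=1$ by openness. Hence $D_s(x,y)\le e^{\Lambda(t-s)}D_t(\phi x,\phi y)$, and
(A2) holds with $\kappa(a)=\alpha_1^{-1}(e^\Lambda\alpha_2(a))$. For the last claim
take $V=|v|^2$, for which $\Lf V=2\langle\nabla_vf,v\rangle$.
\end{proof}

\begin{lemma}\label{lem:back}
Under (A2), each $\phi_{t,s}$ is a diffeomorphism of $\X$. Moreover, for all
$\tau,\varepsilon>0$ there is $\delta>0$ such that
$d(\phi_{t,s}x,\phi_{t,s}y)\le\delta$ and $0\le t-s\le\tau$ imply
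$d(x,y)\le\varepsilon$.
\end{lemma}

\begin{proof}
The second claim follows by applying (A2) $\lceil\tau\rceil$ times. It shows that
$(x_i)$ is a Cauchy sequence whenever $(\phi_{t,s}x_i)$ converges. So the open set
$\phi_{t,s}(\X)$ is also closed, and equals $\X$.
\end{proof}

\begin{lemma}\label{lem:coarse}
If the system is UGIAS, then $\lambda_*>0$.
\end{lemma}

\begin{proof}
Subdividing a minimizing geodesic gives
$d(\phi_{t,s}x,\phi_{t,s}y)\le\beta(1,t-s)(d(x,y)+1)$. Choose $T>0$ with
$\beta(1,T)\le\frac12$. By induction on $j$, the distance at time $s+jT$ is at most
$2^{-j}d(x,y)+1$. At any later time it is therefore at most
$\beta(1,0)(2^{-j}d(x,y)+2)$. This gives \eqref{eq:coarse} with $\mu=(\log2)/T$.
\end{proof}

The next lemma is the core of the proof. The integer $m$ measures the distortion of
the metric $h$, and the point is that the bounds \eqref{eq:keyconcl} do not depend
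on $m$.

\begin{lemma}\label{lem:key}
For every integer $N\ge1$ there is $B=B(N)\ge1$ with the following property. Let
$\rho$ be a geodesic distance on $\X$ which induces its topology and has compact
balls. Suppose that a $\rho$-ball of radius $5$ never contains more than $N$ points
with mutual $\rho$-distances at least $1$. Let $h$ be a smooth Riemannian metric on
$\X$ with distance $\ell$, and suppose that, for some integer $m\ge1$,
\begin{equation}\label{eq:keyhyp}
\rho\le1/m\ \Longrightarrow\ \ell\le1,
\qquad\qquad
\ell\le1\ \Longrightarrow\ \rho\le1 .
\end{equation}
Then there is a smooth function $\sigma:\X\to[1/m,1]$ such that the distance $\ell'$
of $\sigma^2h$ satisfies
\begin{equation}\label{eq:keyconcl}
\rho\le12\ell'+6,
\qquad\qquad
\rho\le1\ \Longrightarrow\ \ell'\le B .
\end{equation}
\end{lemma}

\begin{proof}
Write $B_\rho(p,R)$ for $\rho$-balls. By \eqref{eq:keyhyp}, the $\ell$-balls of
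radius one are compact. So $h$ is complete and has minimizing geodesics.

\smallskip\noindent\textbf{Step 1} (the factor $\sigma$).
Let $P\subset\X$ be a maximal set with mutual $\rho$-distances at least $1$. It is
countable, and the balls $B_\rho(p,1)$, $p\in P$, cover $\X$. Each $p$ has at most
$N-1$ other points of $P$ within $\rho$-distance $5$. We can therefore assign
colours $j(p)\in\{1,\dots,N\}$, one point at a time, so that distinct points within
$\rho$-distance $5$ receive different colours.

Let $E_p$ be the set of endpoints of curves that start at $p$, stay in
$B_\rho(p,2)$, and have $h$-length at most $m$. Each such curve lies entirely in
$E_p$. We have
\[
B_\rho(p,1)\subset E_p\subset B_\rho(p,2).
\]
For the first inclusion, divide a minimizing $\rho$-geodesic from $p$ to
$x\in B_\rho(p,1)$ into $m$ equal pieces, and replace each piece by a minimizing
$h$-geodesic. By \eqref{eq:keyhyp}, each new piece has $h$-length at most $1$ and
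stays within $\rho$-distance $1$ of its initial point.

Now define
\[
W_p=\{x:\ell(x,E_p)<1\}\subset B_\rho(p,3),\qquad
Z_p=E_p\setminus\bigcup_{j(q)<j(p)}W_q,\qquad Z=\bigcup_{p\in P}Z_p .
\]
The sets $Z_p$ may be disconnected or empty. They satisfy
\begin{equation}\label{eq:sep}
\ell(x,y)\ge1\qquad\text{for }x\in Z_p,\ y\in Z_q,\ p\ne q .
\end{equation}
For different colours this holds by definition. For equal colours we have
$\rho(p,q)>5$, hence $\rho(x,y)>1$ and $\ell(x,y)>1$.

Choose a smooth $\sigma:\X\to[1/m,1]$ which equals $1/m$ on the closure of $Z$ and
equals $1$ on the closed set $\{\ell(\cdot,Z)\ge\frac14\}$. Note that $\ell'\le\ell$.

\smallskip\noindent\textbf{Step 2} (the first bound).
By \eqref{eq:sep}, $\sigma=1$ on each shell
$\{\frac14\le\ell(\cdot,Z_p)\le\frac34\}$. A curve that crosses a shell thus has
$\sigma^2h$-length at least $\frac12$.

Let $c$ be a curve of $\sigma^2h$-length less than $\frac12$. If $c$ stays in
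$\{\ell(\cdot,Z)\ge\frac14\}$, then its $h$-length is less than $\frac12$, and its
endpoints are within $\rho$-distance $1$. Otherwise $c$ meets
$\{\ell(\cdot,Z_p)<\frac14\}$ for some $p$. It cannot cross the corresponding shell,
so it stays in $W_p\subset B_\rho(p,3)$. In both cases its endpoints are within
$\rho$-distance $6$. A curve of $\sigma^2h$-length $a$ splits into
$\lfloor2a\rfloor+1$ such curves. Hence $\rho\le6(2\ell'+1)$.

\smallskip\noindent\textbf{Step 3} (the second bound).
Put $b_0=0$ and $b_i=1+2N(b_{i-1}+1)$. We show by induction on the colour $i=j(p)$
that
\begin{equation}\label{eq:cell}
\ell'(p,x)\le b_{i}\qquad\text{for all }x\in E_p .
\end{equation}
Let $c:[0,1]\to E_p$ join $p$ to $x$ with $h$-length at most $m$, and put
$u(a)=\ell'(p,c(a))$. The function $u$ is Lipschitz, with
$|u'|\le\sigma(c)\,|c'|_h$ almost everywhere, and its range contains
$[0,\ell'(p,x)]$. We estimate the Lebesgue measure of this range.

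The set $J=c^{-1}(Z_p)$ is closed, because the sets $W_q$ are open, and
$\sigma(c)=1/m$ on $J$. So $u(J)$ has measure at most $\int_J|u'|\le1$. If
$a\notin J$, then $c(a)\in W_q$ for some $q$ with $j(q)<i$, and $\rho(p,q)\le5$.
There are at most $N$ such $q$, and none if $i=1$. By the induction hypothesis, each
of these $W_q$ has $\ell'$-diameter at most $2(b_{i-1}+1)$. Thus
$u([0,1]\setminus J)$ is covered by $N$ intervals of that length. This proves
\eqref{eq:cell}.

Finally, let $\rho(x,y)\le1$. A minimizing $\rho$-geodesic from $x$ to $y$ is
covered by the sets $E_p$ with $\rho(p,x)\le2$. There are at most $N$ of them, each
of $\ell'$-diameter at most $2b_N$. So the range of the continuous function
$\ell'(x,\cdot)$ on this geodesic is covered by $N$ intervals of length $2b_N$.
Hence $\ell'(x,y)\le B:=2Nb_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency and the upper bound on the rate are contained in
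Theorem~\ref{thm:suff}. Suppose that the system is UGIAS. Then $\lambda_*>0$ by
Lemma~\ref{lem:coarse}. Fix $\lambda\in(0,\lambda_*)$, and choose $\mu>\lambda$ and
$K$ for which \eqref{eq:coarse} holds.

\smallskip\noindent\textbf{Step 1} (constants).
Fix $r>\max\{2K,2r_0\}$. We label trajectories by their initial points and put
\[
\rho_t(x,y)=r^{-1}d(\phi_{t,0}x,\phi_{t,0}y).
\]
By Lemma~\ref{lem:back}, $(\X,\rho_t)$ is isometric to $(\X,d/r)$. A $d$-ball of
radius $r_0$ has diameter less than $r$. So, by (A1), every $\rho_t$ satisfies the
assumptions on $\rho$ in Lemma~\ref{lem:key} with the same $N=N(5r)$. Let $B=B(N)$.
With $\bar\beta(a,\tau)=\beta(ra,\tau)/r$, we have for $t\ge s$
\begin{equation}\label{eq:rho}
\rho_t\le Ke^{-\mu(t-s)}\rho_s+\tfrac12,
\qquad\qquad
\rho_t\le\bar\beta(\rho_s,t-s).
\end{equation}
Since $\mu>\lambda>0$, we can choose $T>0$ so large that $G=e^{\lambda T}$ satisfies
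\begin{equation}\label{eq:T}
G\ge B,\qquad Ke^{-\mu T}(12G+6)\le\tfrac12 .
\end{equation}
Lastly, Lemma~\ref{lem:back} gives an integer $m\ge1$ such that
\begin{equation}\label{eq:m}
\rho_t\le1/m\ \Longrightarrow\ \rho_s\le1\qquad\text{whenever }0\le t-s\le T .
\end{equation}
These choices are not circular, because $B$ does not depend on $m$.

\smallskip\noindent\textbf{Step 2} (metrics at the times $nT$).
We construct smooth Riemannian metrics $h_n$, $n\ge0$, whose distances $\ell_{nT}$
satisfy
\begin{equation}\label{eq:ind}
\rho_{nT}\le12\ell_{nT}+6,
\qquad\qquad
\rho_{nT}\le1\ \Longrightarrow\ \ell_{nT}\le B .
\end{equation}
Start with $h_0=r^{-2}g$, for which $\ell_0=\rho_0$. Given $h_n$, we check
\eqref{eq:keyhyp} for $\rho=\rho_{(n+1)T}$ and $h=G^{-2}h_n$, whose distance is
$\ell=\ell_{nT}/G$. If $\rho\le1/m$, then $\rho_{nT}\le1$ by \eqref{eq:m}, so
$\ell\le B/G\le1$. If $\ell\le1$, then $\rho_{nT}\le12G+6$, so $\rho\le1$ by
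\eqref{eq:rho} and \eqref{eq:T}. Lemma~\ref{lem:key} now gives a smooth
$\sigma_n:\X\to[1/m,1]$ such that $h_{n+1}=G^{-2}\sigma_n^2h_n$ satisfies
\eqref{eq:ind} with $n+1$ in place of $n$.

\smallskip\noindent\textbf{Step 3} (the function $V$).
Let $\chi:\R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and
to $1$ on $[1,\infty)$. Define
\begin{equation}\label{eq:V}
h(t)=r^{-2}e^{-2\lambda t}\Big(\prod_{n\ge0}\sigma_n^{2\chi(t/T-n)}\Big)g,
\qquad
V\big(t,\Lie(v)(t,0)\big)=h(t)(v,v).
\end{equation}
On a bounded time interval only finitely many factors differ from one. So $h(t)$ is
smooth in $(t,x)$, and $h(nT)=h_n$. The map $(t,x)\mapsto(t,\phi_{t,0}x)$ is a
$\mathcal C^k$ diffeomorphism of $\R_+\times\X$. Hence $V$ is defined everywhere,
quadratic, and of class $\mathcal C^{k-1}$. For $t\in[nT,(n+1)T]$,
\[
\partial_th(t)=\Big(-2\lambda+\frac2T\,\chi'(t/T-n)\log\sigma_n\Big)h(t).
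\]
This gives \eqref{eq:pinch} with $\Lambda=\lambda+T^{-1}(\max\chi')\log m$.

Let $\ell_t$ be the distance of $h(t)$. Then
$\ell_t(x,y)=D_t(\phi_{t,0}x,\phi_{t,0}y)$, and
\begin{equation}\label{eq:ell}
e^{-\Lambda(t-s)}\ell_s\le\ell_t\le e^{-\lambda(t-s)}\ell_s\qquad(t\ge s).
\end{equation}
It remains to compare $\ell_t$ with $\rho_t$, uniformly in $t$.

\smallskip\noindent\textbf{Step 4} (large distances).
Let $t\in[nT,(n+1)T]$. By \eqref{eq:rho}, \eqref{eq:ind} and \eqref{eq:ell}, we have
$\rho_t\le K(12e^{\Lambda T}\ell_t+6)+\frac12$. Also, $\rho_t\le1/m$ implies
$\ell_t\le\ell_{nT}\le B$, by \eqref{eq:m} and \eqref{eq:ind}. Subdividing a
$\rho_t$-geodesic then gives $\ell_t\le B(m\rho_t+1)$. So there is a constant $C$
with
\begin{equation}\label{eq:qi}
\rho_t\le C(\ell_t+1),\qquad\ell_t\le C(\rho_t+1)\qquad\text{for all }t\ge0 .
\end{equation}

\smallskip\noindent\textbf{Step 5} (small distances).
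Given $\varepsilon>0$, choose $\tau>0$ and $\eta\in(0,\min\{1,\varepsilon\}]$ with
\[
2Ce^{-\lambda\tau}\le\varepsilon,\qquad
\bar\beta(2C,\tau)\le\varepsilon,\qquad
\bar\beta(\eta,0)\le\varepsilon .
\]
For $t\ge0$ put $s=\max\{t-\tau,0\}$. By Lemma~\ref{lem:back} and \eqref{eq:ell},
there is $\delta>0$, independent of $t$, such that $\rho_t\le\delta$ implies
$\rho_s\le\eta$, and $\ell_t\le\delta$ implies $\ell_s\le\eta$.

Suppose that $\rho_t\le\delta$. If $t\ge\tau$, then $\ell_s\le2C$ by \eqref{eq:qi},
so $\ell_t\le2Ce^{-\lambda\tau}\le\varepsilon$. If $t<\tau$, then
$\ell_t\le\ell_0=\rho_0\le\eta\le\varepsilon$.

Suppose that $\ell_t\le\delta$. If $t\ge\tau$, then $\rho_s\le2C$ by \eqref{eq:qi},
so $\rho_t\le\bar\beta(2C,\tau)\le\varepsilon$. If $t<\tau$, then
$\rho_0=\ell_0\le\eta$, so $\rho_t\le\bar\beta(\eta,0)\le\varepsilon$.

Consider the nondecreasing functions
\[
\omega_1(a)=\sup\{\rho_t(x,y):\ell_t(x,y)\le a\},\qquad
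\omega_2(a)=\sup\{\ell_t(x,y):\rho_t(x,y)\le a\},
\]
where the suprema are over $t,x,y$. They are finite by \eqref{eq:qi}, and we have
just shown that they tend to $0$ as $a\to0$. So $\omega_i$ is bounded above by the
$\mathcal K_\infty$ function $\hat\omega_i(a)=a+\int_1^2\omega_i(au)\,du$. Thus
\eqref{eq:adm} holds with $\alpha_1(a)=\hat\omega_1^{-1}(a/r)$ and
$\alpha_2(a)=\hat\omega_2(a/r)$.
\end{proof}

Combining Theorems~\ref{thm:suff} and \ref{thm:main} with Lemma~\ref{lem:lift}
shows that (A2) is exactly what the two-sided inequality requires.

\begin{corollary}
Assume (A1). A quadratic admissible $V$ of class $\mathcal C^1$ satisfying
\eqref{eq:pinch} for some $\Lambda\ge\lambda>0$ exists if and only if the system is
UGIAS and satisfies (A2).
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} also holds when $d$ is the distance of a complete reversible
Finsler structure $F$. Indeed, John's ellipsoid theorem and a partition of unity
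give a smooth Riemannian metric with $F/c\le|\cdot|\le cF$ for a constant $c$. This
replacement does not affect (A1), (A2), UGIAS, $\lambda_*$ or admissibility.
\end{remark}

\begin{remark}
We compare the proof with earlier work. The FLFs in \cite{AJP,WD} are integrals
over the future of the linearized flow, and they require that flow to decay. The
function \eqref{eq:V} is built forward from time zero, and the linearized flow may
be unbounded (Example~\ref{ex:sine}).

The idea of turning asymptotic into exponential convergence by changing the
distance or the coordinates appears in Meyers \cite{Meyers} for fixed points and in
Gr\"une, Sontag and Wirth \cite{GSW} for equilibria. Kawan \cite{Kawan} constructs
uniformly equivalent adapted distances for a class of expansive time-dependent
maps. The additional requirement here is that the new distance be the length
distance of a Riemannian metric, with bounds uniform in space and time.

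Producing a length metric by reweighting at successive scales goes back to Bing
\cite{Bing} and Moise \cite{Moise}; see Bonk and Meyer \cite{BM} for a quantitative
version on trees. Splitting a net into boundedly many separated classes and treating
them in turn is a standard device, used for instance by Mackay \cite{Mackay}. These
ideas lie behind Lemma~\ref{lem:key}.
\end{remark}

\section{Sharpness of the Converse Theorem}

The lower one-sided bound \eqref{eq:lower} suffices for Theorem~\ref{thm:main}. We
now show that the more familiar upper one-sided bound does not, and that the first
assertion of Theorem~\ref{thm:suff} has no converse.

\begin{theorem}\label{thm:counter}
Each of the following classes of $\mathcal C^\infty$ time-varying systems on
Euclidean $\R^2$ contains a system that has no admissible FLF of any rate
$\lambda\ge0$:
\begin{enumerate}
\item UGIAS systems with $\langle(\partial f/\partial x)v,v\rangle\le L|v|^2$ for
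some constant $L$;
\item globally Lipschitz UGIS systems.
\end{enumerate}
\end{theorem}

\begin{proof}
The system will fold a segment many times, at a scale too small to affect
stability, and press the folds together.

\smallskip\noindent\textbf{Step 1} (the system).
Let $w(\xi)=\xi+\frac4{3\sqrt3}\sin2\pi\xi$. Then $w(\xi+1)=w(\xi)+1$,
$|w(\xi)-\xi|\le1$ and $|w'|\le6$. Moreover $w$ maps $0,\frac13,\frac23,1$ to
$0,1,0,1$. By induction and the intermediate value theorem, the iterate $w^n$ takes
the values $0,1,0,\dots,1$ alternately at some points $0=\xi_0<\dots<\xi_{3^n}=1$.

Fix an integer $n\ge1$ and $\delta\in\{\frac14,\frac15,\frac16,\dots\}$. Put
$\varepsilon_i=2^{-n-i}$ and $u_i(\xi)=\varepsilon_{i+1}w(\xi/\varepsilon_i)$, so
that $|u_i'|\le3$. Fix a smooth $\psi\ge0$ supported in $(0,\frac14)$ with integral
one. To \emph{run} a vector field $Y$ on $[s,s+\frac14]$ means to set
$f(x,t)=\psi(t-s)Y(x)$ there. The resulting transition map is the time-one map
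of $Y$.

\emph{Block $i$} is a unit time interval on which we run, in this order,
\[
(0,\ x_2\log\delta),\qquad(0,\ u_i(x_1)),\qquad(x_1\log\delta,\ 0),\qquad
\tfrac\pi2(x_2,\ -x_1).
\]
Its transition map is
\[
H_i(x_1,x_2)=\big(u_i(x_1)+\delta x_2,\ -\delta x_1\big).
\]
Put $L=2\max\psi$. The \emph{episode} $(n,\delta)$ has duration $n+1$. In its first
unit interval we run $-(L+1)(n+1)x$ and then set $f=0$. The blocks $0,\dots,n-1$
follow.

Define $f$ by listing all pairs $(n,\delta)$ in a sequence and concatenating their
episodes. Then $f$ is smooth and $\langle(\partial f/\partial x)v,v\rangle\le L|v|^2$.
Its Jacobian is bounded on bounded time intervals, so solutions exist for all times.

\smallskip\noindent\textbf{Step 2} (the system is UGIAS).
Let $\Delta(t)$ be the distance between two solutions. The one-sided bound gives
\begin{equation}\label{eq:grow}
\Delta(t)\le e^{L(t-s)}\Delta(s).
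\end{equation}
Each $H_i$ differs by at most $2^{-n-1}$ from a linear map of norm at most
$\frac12+\delta\le\frac34$. So $j\le n$ consecutive blocks take a distance $\Delta$
to at most
\[
(\tfrac34)^j\Delta+4\cdot2^{-n}\le(\tfrac34)^j(\Delta+4).
\]
A subinterval of an episode consists of complete blocks and two end pieces of length
at most one. Using \eqref{eq:grow} on the end pieces, we obtain
\begin{equation}\label{eq:decay}
\Delta(t)\le C(\tfrac34)^{t-s}(\Delta(s)+1)
\end{equation}
for $s\le t$ in the same episode, with $C$ depending only on $L$.

If an episode starts at $s_0$, its first unit interval multiplies distances by
$e^{-(L+1)(n+1)}$. By \eqref{eq:grow}, $\Delta\le e^{-(n+1)}\Delta(s_0)$ on the rest
of the episode. Applying this to successive episodes gives
$\Delta(t)\le e^{1-(t-s_0)}\Delta(s_0)$ for all $t\ge s_0$. Hence \eqref{eq:decay}
holds for all $t\ge s\ge0$, after $C$ is enlarged. Interpolating with
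\eqref{eq:grow}, we get \eqref{eq:beta} with
\[
\beta(a,\tau)=(e^{L\tau}a)^\theta\big(C(\tfrac34)^\tau(a+1)\big)^{1-\theta},
\]
which is of class $\mathcal{KL}$ for small $\theta>0$.

\smallskip\noindent\textbf{Step 3} (there is no admissible FLF).
It suffices to exclude rate $0$. Suppose that $V$ is an admissible FLF of rate $0$,
and fix $n$. In the episode $(n,\delta)$, let $s$ be the start of block $0$ and let
$t=s+n$. As $\delta\to0$, the map $\phi_{t,s}=H_{n-1}\circ\dots\circ H_0$ converges
uniformly on compact sets to
\[
x\mapsto(U(x_1),0),\qquad U(\xi)=4^{-n}w^n(2^n\xi).
\]
By Step 1 there are points $0=\zeta_0<\dots<\zeta_M=2^n$, with $M=12^n$ and
independent of $\delta$, with the following property. Each pair
$U(\zeta_j),U(\zeta_{j+1})$ consists of the two endpoints of one of the intervals
$[i4^{-n},(i+1)4^{-n}]$, $0\le i<4^n$, and each of these intervals occurs $3^n$
times. Put $q_j=(U(\zeta_j),0)$. The triangle inequality gives
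\begin{equation}\label{eq:folds}
\sum_{j<M}D_t(q_j,q_{j+1})\ge3^nD_t\big((0,0),(1,0)\big)\ge3^n\alpha_1(1).
\end{equation}

On the other hand, $(0,0)$ and $(2^n,0)$ are joined by a curve of $V(s)$-length at
most $A=2^n\alpha_2(1)+1$. This curve lies in the disc of radius $\alpha_1^{-1}(A)$
about the origin, which does not depend on $\delta$. It passes, in order, through
points $z_0,\dots,z_M$ with first coordinates $\zeta_0,\dots,\zeta_M$. Therefore
$\eta_\delta=\max_j|\phi_{t,s}z_j-q_j|$ tends to $0$ with $\delta$. By
\eqref{eq:Dcontr} and \eqref{eq:folds},
\[
A\ge\sum_{j<M}D_s(z_j,z_{j+1})
\ge\sum_{j<M}D_t(\phi_{t,s}z_j,\phi_{t,s}z_{j+1})
\ge3^n\alpha_1(1)-2M\alpha_2(\eta_\delta).
\]
Letting $\delta\to0$ gives $3^n\alpha_1(1)\le2^n\alpha_2(1)+1$, which is false for
large $n$. This proves the first assertion.

\smallskip\noindent\textbf{Step 4} (the second assertion).
Choose a smooth $b(t)\ge1+\sup_x\|\partial f(x,t)/\partial x\|$ and use
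$\int_0^tb$ as the new time. The new vector field $f/b$ is globally Lipschitz. It
has the same transition maps, so it is UGIS with $\alpha=\beta(\cdot,0)$. The
existence of an admissible FLF of rate $0$ is unaffected by this change of time.
\end{proof}

We end with two systems that are covered by Theorem~\ref{thm:main} but not by
Theorem~\ref{thm:WD}. The first shows that \eqref{eq:adm} cannot be strengthened to
a pointwise bound on either side, and it answers Q2.

\begin{example}\label{ex:sine}
Consider on $\R$ the analytic system
\[
\dot x=-x+2e^{-t}\sin(e^tx).
\]
Its Jacobian lies in $[-3,1]$. The variable $y=e^tx$ satisfies $\dot y=2\sin y$, so
it changes by at most $\pi$ along any solution. Two solutions at distance $a$ at
time $s$ are therefore, at time $s+\tau$, at distance at most
\[
\min\{e^\tau a,\ e^{-\tau}(a+2\pi)\}\le e^{-\tau/2}a^{1/4}(a+2\pi)^{3/4}.
\]
So the system is UGIAS and $\lambda_*\ge1$. The solutions $j\pi e^{-t}$,
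$j\in\mathbb Z$, show that $\lambda_*=1$. By Theorem~\ref{thm:main}, there is a
smooth quadratic admissible FLF of every rate $\lambda\in(0,1)$.

Along the zero solution, however, $\Lie(v)(t,0)=e^tv$. Hence every
$\beta\in\mathcal{KL}$ satisfying \eqref{eq:beta} has
$\liminf_{a\to0}\beta(a,\tau)/a\ge e^t$ for all $t\ge\tau$. That is,
\[
\lim_{a\to0^+}\beta(a,\tau)/a=\infty\qquad\text{for every }\tau\ge0 .
\]
No $\mathcal{KL}$ bound for this system is differentiable at $a=0$. The same growth
shows that no $V$ satisfying \eqref{eq:rate} has a bound $V\ge c|v|^2$ with $c>0$.

Now suppose that $V$ satisfies \eqref{eq:rate} and $V\le c^2|v|^2$. Fix
$\varepsilon\in(0,\pi/2)$. At time $t$, the interval $0\le x\le1$ is covered by at
most $3e^t$ intervals of the form $-\pi+\varepsilon\le y-2\pi j\le\pi+\varepsilon$.
In each of them, the part $|y-2\pi j-\pi|\le\varepsilon$ has $V(t)$-length at most
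$2c\varepsilon e^{-t}$. Since $\tan(y(0)/2)=e^{-2t}\tan(y(t)/2)$, the remaining part
is the image under $\phi_{t,0}$ of an interval of length at most
$4e^{-2t}\cot(\varepsilon/2)$. By \eqref{eq:rate}, its $V(t)$-length is at most $c$
times that number. Therefore
\[
D_t(0,1)\le3c\big(2\varepsilon+4e^{-t}\cot(\varepsilon/2)\big).
\]
As $\varepsilon$ is arbitrary, $D_t(0,1)\to0$, and $V$ is not admissible.
\end{example}

\begin{example}
The time dependence of $V$ in Theorem~\ref{thm:main} can be unavoidable even for an
autonomous system. Let $\dot x=-q(x)$ with $q(x)=x^3/(1+x^2)$. Then
$x^2/(1+x^2)\le q'(x)\le3$. At least half of any interval of length $a$ lies in
$\{|x|\ge a/4\}$, so the distance $a$ between two solutions satisfies
$\dot a\le-a^3/(32+2a^2)$. The system is thus UGIAS, and $\lambda_*=1$ because
$|q(x)-x|\le\frac12$. Theorem~\ref{thm:main} gives a smooth quadratic admissible FLF
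of every rate $\lambda\in(0,1)$. At the origin, $\Lie(v)(t,s)=v$. Hence the system
is not UGIES, and no quadratic FLF of positive rate is independent of time.
\end{example}

\section{Conclusion}

For globally Lipschitz systems on complete manifolds of coarsely bounded geometry,
uniform global incremental asymptotic stability is equivalent to exponential
contraction in a time-varying Riemannian metric with uniformly equivalent distance.
Nothing is required of the $\mathcal{KL}$ bound, and the supremum of the rates is
the large-scale rate $\lambda_*$. The Lipschitz condition can be weakened to
backward equicontinuity but cannot be dropped, and the bounds on the distance cannot
be replaced by pointwise bounds. We have not determined whether (A1) can be removed,
or when the rate $\lambda_*$ itself is attained.

\end{document}
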